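# A short proof that task selection in game-based crowdsourcing is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** The CrowdGame framework of Yang et al. selects labeling rules through a game between a *rule generator* and a *rule refuter*. Its two theorems state that choosing an optimal batch of tasks is NP-hard for each player. The published proofs use two different constructions. The one for the refuter also replaces the framework's Bayesian accuracy estimator by an all-or-nothing estimator and passes through an auxiliary graph problem. This paper derives both theorems from one construction by counting vertices and edges. In the construction no rule can be refuted twice, so the refuter's estimator enters only as a positive constant factor. The refuter's theorem therefore holds for every estimator that treats rules alike and falls at the first counterexample, including the Bayesian estimator with any fixed beta prior.

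**Keywords** Crowdsourcing · Labeling rules · Task selection · NP-hardness

## 1 Introduction

A labeling rule labels many tuples at once, but it may be inaccurate. CrowdGame [7, 8] screens rules with two kinds of crowd tasks. The rule generator, RuleGen, picks rules for the crowd to validate. The rule refuter, RuleRef, picks tuples for the crowd to check, hoping for counterexamples that lower the estimated accuracy of those rules. Yang et al. prove that both selection problems are NP-hard [8, Theorems 1 and 2].

The refuter's theorem is the more involved one. A rule's estimate depends nonlinearly on its number of counterexamples, and the objective takes a maximum over the rules that cover each tuple. The proof in [8] has three steps. First, it switches to *strict* refutation, in which one counterexample eliminates a rule. Second, it recasts that case as a new "maximum isolated node" problem. Third, it solves minimum vertex cover by calling the new problem with successive batch sizes.

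These steps can be dropped if *each rule has exactly one possible counterexample, which belongs to no other rule*. Choosing counterexamples is then the same as choosing rules, and every chosen rule loses the same amount $\delta$. A tuple loses $\delta$ exactly when all its rules are chosen. If the rules are the vertices of a graph and the remaining tuples are its edges, the refuter is looking for a clique.

***Example 1*** Take the graph with edges $12, 13, 23, 34$, and regard its four vertices and four edges as tuples. Rule $r_v$ covers the vertex $v$ and the edges at $v$, and only vertices can be counterexamples. Refuting the triangle $\{1,2,3\}$ lowers three vertices and three edges, a total of $6\delta$. Refuting $\{2,3,4\}$ lowers three vertices and two edges, a total of $5\delta$.

The paper contributes the following.

(1) Both theorems are proved on one construction, with no intermediate problem or lemma. The only outside facts used are the NP-completeness of Clique and Vertex Cover.

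(2) The refuter's proof applies without change to strict refutation and to the Bayesian estimator that CrowdGame actually uses.

(3) Two inequivalent formulas for the refuter's criterion appear in [8]. The same count proves hardness for both.

## 2 Problem formulation

We recall the model of [8]. There is a finite set $\mathcal E$ of tuples, and each rule $r$ covers a set $\mathcal C(r)\subseteq\mathcal E$. For a rule set $\mathcal R$, let $\mathcal C(\mathcal R)=\bigcup_{r\in\mathcal R}\mathcal C(r)$, and let $\mathcal R^e$ be the set of rules in $\mathcal R$ that cover $e$. The state of the game consists of a set $\mathcal R_q$ of validated rules and a set $\mathcal E_q$ of checked tuples, each marked *passed* or *refuted*.

**Rule accuracy estimation** Each rule has an accuracy estimate $\hat\lambda_r(\mathcal E_q)$. It is a function, the same for all rules, of the numbers $s$ and $t$ of passed and refuted tuples that the rule covers. Write $\ell(t)$ for its value when $s=0$, and put

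$$\delta=\ell(0)-\ell(1).$$

Two estimators occur in [8].

- The *Bayesian* estimator [8, Eq. (12)] is $(\alpha+s)/(\alpha+\beta+s+t)$, where $\alpha,\beta>0$. Here $\ell(t)=\alpha/(\alpha+\beta+t)$.
- The *strict* estimator [8, Appendix A.3] equals a constant $\lambda>0$ when $t=0$, and equals $0$ otherwise.

Both have $\ell(0)>0$ and $\delta>0$.

**Definition 1** (Objective) For a weight $\gamma\in[0,1)$, let $\Gamma=(1-2\gamma)/(1-\gamma)$. The objective of the game is

$$\mathcal J^{\mathcal R_q,\mathcal E_q}=\sum_{e\in\mathcal C(\mathcal R_q)}\Big(\max_{r\in\mathcal R_q^e}\hat\lambda_r(\mathcal E_q)-\Gamma\Big). \tag{1}$$

RuleGen tries to raise $\mathcal J$, and RuleRef tries to lower it.

## 3 Hardness of task selection

In both problems below, the input consists of the tuples, the rules, the state, the probabilities of the crowd's answers, and a batch size $b$. The estimator and $\gamma$ are fixed. Hardness for any one fixed choice implies the corresponding theorem of [8], where the reduction is free to choose them. The proofs are in Appendix A.

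### 3.1 Task selection for rule generator

Each candidate rule passes validation independently with a given probability. For a batch $\mathcal R$, let $\mathcal R^{\surd}$ be the random subset that passes. The criterion [8, Eq. (6)] is

$$\Delta g(\mathcal R)=\mathbb E\big[\mathcal J^{\mathcal R_q\cup\mathcal R^{\surd},\,\mathcal E_q}-\mathcal J^{\mathcal R_q,\mathcal E_q}\big]. \tag{2}$$

**Definition 2** (RuleGen selection) Find a set $\mathcal R$ of $b$ candidate rules outside $\mathcal R_q$ that maximizes $\Delta g(\mathcal R)$.

**Theorem 1** *RuleGen selection is NP-hard for every estimator and weight with $\ell(0)>\Gamma$. In particular, it is NP-hard for the Bayesian and strict estimators at $\gamma=1/2$.*

### 3.2 Task selection for rule refuter

Each tuple, if checked, is refuted independently with a given *refute probability*. For a batch $S$, let $S^\times$ be the random subset that is refuted. The *impact* of a set $X$ of refuted tuples and the selection criterion are [8, Eqs. (7) and (8)]

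$$\mathcal I(X)=\mathcal J^{\mathcal R_q,\mathcal E_q}-\mathcal J^{\mathcal R_q,\mathcal E_q\cup X},\qquad \Delta f(S)=-\mathbb E\big[\mathcal I(S^\times)\big]. \tag{3}$$

**Definition 3** (RuleRef selection) Find a set $S$ of $b$ unchecked tuples that minimizes $\Delta f(S)$.

The proof in [8] uses the impact $\mathcal I$. Section 4.2 of that paper also writes the impact as

$$\mathcal I'(X)=\sum_{e\in\mathcal C(\mathcal R_q)}\ \max_{r\in\mathcal R_q^e}\big(\hat\lambda_r(\mathcal E_q)-\hat\lambda_r(\mathcal E_q\cup X)\big). \tag{4}$$

A maximum of differences need not equal the difference of the maxima, so we treat both versions.

**Theorem 2** *RuleRef selection is NP-hard for every weight $\gamma\in[0,1)$ and every estimator with $\delta>0$, in particular for the Bayesian and strict estimators. The same holds with $\mathcal I'$ in place of $\mathcal I$.*

**Remark** The proof uses refute probabilities $0$ and $1$, while the instances in [8] use only $1$. That restriction is not part of the theorem in [8]. For completeness, Appendix B recovers it for the impact $\mathcal I$ and both estimators.

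## 4 Related work

**Hardness of rule selection** CrowdGame was introduced in [7]. The closest work is its journal version [8], whose Appendices A.1 and A.3 contain the only earlier proofs of the two theorems that we know of. The generator's theorem is proved there from maximum coverage. Galhotra et al. [2] use the same source problem for a related rule discovery task. Our proof of Theorem 1 is that coverage argument specialized to graphs, and we claim no new idea for it. Its role is to show that no second construction is needed.

**Hardness of tuple selection** The reduction in [8] makes vertices into tuples and edges into rules, and observes that a vertex cover eliminates every rule. A rule can then be refuted twice, which is why the choice of estimator matters there.

Indeed, that reduction does not carry over unchanged to the Bayesian estimator. Apply it to the disjoint union of $K_4$ and three edges, with $b=6$ and $(\alpha,\beta)=(4,1)$. Every six-vertex cover has impact $10(\frac45-\frac46)=\frac43$. The six ends of the three separate edges have the larger impact $6(\frac45-\frac47)=\frac{48}{35}$. So a cover of size $b$ exists, yet no optimal batch is a cover. Giving each rule one private counterexample removes this effect.

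**Reductions from Clique** Detecting a clique by counting induced edges is the standard hardness argument for dense subgraph problems [1]. Objectives that pay for an item only when all its elements are chosen are familiar from set-union knapsack [3]. Vertex–edge incidence encodings of Clique are used for matching interdiction [9] and matroid rank reduction [4]. Our tuples of refute probability $0$ play a role like that of the non-removable edges in [9]. This paper adds the observation that private counterexamples turn the refuter's criterion into this classical count.

## 5 Conclusion and future work

On one family of instances, the selection criteria of CrowdGame are constant multiples of counts of vertices and edges. Both hardness theorems follow directly. The results concern exact optimization, and they leave open how well the refuter's criterion can be approximated.

## A Proofs

We use two NP-complete problems [5, 6]. Each takes a simple graph $G=(V,E)$ and an integer $1\le b\le|V|$.

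- **Vertex Cover:** is there a set of $b$ vertices that meets every edge?
- **Clique:** is there a set of $b$ pairwise adjacent vertices?

**The construction.** Given $(G,b)$, build the following instance in polynomial time.

- The tuples are the vertices and edges of $G$, and none has been checked.
- For each $v\in V$, a rule $r_v$ covers $v$ and the edges at $v$. It passes validation with probability $1$.
- Vertices have refute probability $1$, and edges have refute probability $0$.
- The batch size is $b$.

Every rule starts with the estimate $\ell(0)$.

### A.1 Proof of Theorem 1

Let all rules be candidates, let $\mathcal R_q=\emptyset$, and put $c=\ell(0)-\Gamma>0$. A batch has the form $\mathcal R=\{r_v:v\in U\}$ with $|U|=b$. It passes validation with certainty, and each tuple it covers adds $c$ to (1). Hence

$$\Delta g(\mathcal R)=c\,\big(b+\#\{\text{edges meeting }U\}\big)\le c\,(b+|E|),$$

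with equality exactly when $U$ is a vertex cover. So $G$ has a vertex cover of size $b$ if and only if an optimal batch gives one. ∎

### A.2 Proof of Theorem 2

Let $\mathcal R_q$ contain all rules. For a batch $S$, the refuted set is $U=S\cap V$ with certainty. The only vertex that $r_v$ covers is $v$, so its estimate drops by $\delta$ if $v\in U$ and is otherwise unchanged.

All estimates start equal. The largest estimate at a tuple therefore drops by $\delta$ if all the tuple's rules drop, and is otherwise unchanged. Since $|U|\le b$,

$$-\Delta f(S)=\delta\,\big(|U|+\#\{\text{edges inside }U\}\big)\le\delta\Big(b+\binom b2\Big),$$

with equality exactly when $S$ is a clique of $b$ vertices. So $G$ has such a clique if and only if an optimal batch is one.

With $\mathcal I'$, a tuple contributes $\delta$ if at least one of its rules drops, and $0$ otherwise. Then

$$-\Delta f(S)=\delta\,\big(|U|+\#\{\text{edges meeting }U\}\big)\le\delta\,(b+|E|),$$

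with equality exactly when $S$ is a vertex cover of $b$ vertices. An optimal batch now decides Vertex Cover. ∎

## B Extension to unit refute probabilities

This appendix is not needed for Theorems 1 and 2. Put $h(t)=\ell(0)-\ell(t)$. Both estimators satisfy $h(t)\le t\delta$ for all integers $t\ge0$. This is immediate for the strict estimator. For the Bayesian estimator it follows from

$$h(t)=\frac{\alpha t}{(\alpha+\beta)(\alpha+\beta+t)}.$$

**Proposition 1** *Suppose that $\delta>0$ and $h(t)\le t\delta$ for all integers $t\ge0$. Then RuleRef selection with impact $\mathcal I$ is NP-hard even when every refute probability is $1$.*

*Proof* Deciding whether $G$ has a clique of $2b$ vertices is NP-hard, since adding a vertex adjacent to all others turns an odd clique size into an even one. We may assume $|E|\ge b$, as otherwise there is no such clique.

Use the instance of Appendix A.2 without its vertex tuples, and give every edge refute probability $1$. For a batch $S$ of $b$ edges, let $t_v$ be the number of its edges at $v$, and let $U=\{v:t_v>0\}$. Then $\sum_v t_v=2b$ and $|U|\le2b$. Let $d_U(v)$ be the number of neighbors of $v$ in $U$, in the graph $G$. Edges not inside $U$ have $\min\{t_u,t_v\}=0$, and on the others we bound the minimum by the average:

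$$\mathcal I(S)=\sum_{uv\in E}\min\{h(t_u),h(t_v)\}\le\delta\sum_{uv\in E}\min\{t_u,t_v\}\le\frac\delta2\sum_{v\in U}t_v\,d_U(v)\le\delta\,b(2b-1).$$

Equality forces $d_U(v)=2b-1$ for every $v\in U$, so $U$ is a clique of $2b$ vertices. Conversely, a perfect matching of such a clique has impact $\delta\binom{2b}{2}=\delta\,b(2b-1)$. Thus $G$ has a clique of $2b$ vertices if and only if the endpoints of an optimal batch form one. ∎
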